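# Exact Capacity Regions for the Full-Duplex Gaussian Causal Cognitive Relay Channel in Two Strong-Overhearing Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal cognitive relay channel (CRC), a second sender overhears the first sender through a noisy link and uses what it hears to serve both receivers. We study the full-duplex Gaussian CRC with independent noises, with no restriction on the codes. Under an explicit strong-overhearing condition, we prove that the capacity region lies inside the region that decode-forward would give if the first sender caused no interference at the second receiver. This bound is the exact capacity region in two regimes. In the first, the second receiver does not hear the first sender and the interference at the first receiver is weak; here the partial decode-forward binning scheme of Wu and Vu is optimal. In the second, an explicit inequality lets the second receiver decode both messages. This inequality is also necessary for meeting the bound whenever that receiver hears the first sender at all.

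For weak interference at the first receiver, we also find the first-order loss against non-causal cognition in these two regimes, and show that an extra loss of the same order appears when decoding is strictly infeasible. The capacity region for general parameters remains open.

## I. Introduction

The causal cognitive relay channel has two senders $S_1,S_2$ and two receivers $T_1,T_2$. Sender $S_2$ listens to $S_1$ while it transmits. It can therefore relay the first message and also precode its own message against it. Wu and Vu [1] combine these two functions in *partial decode-forward binning* (PDF-binning) and compare the resulting rates numerically with outer bounds.

In this paper, we ask when such rates are the capacity. There are two obstacles. First, the CRC contains a Gaussian relay channel that is not physically degraded, so $S_2$ might gain by forwarding signals that it cannot decode. Second, the part of the first signal that $S_2$ cannot predict acts as noise at $T_2$ in PDF-binning, and a better code might avoid this loss. We prove a converse for each obstacle.

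### A. Related work

*i) Relay channel:* Cover and El Gamal [2] show that decode-forward is optimal for physically degraded relay channels. Wu, Barnes and Özgür [3] improve the cutset bound when the relay has a separate digital link, and Liu and Özgür [4] introduce reverse hypercontractivity for that model. Gohari and Nair [5] and El Gamal, Gohari and Nair [6] improve the cutset bound for the Gaussian relay channel. We borrow the analytic tool from [4]. From [5], [6] we borrow the idea of conditioning on the relay's past and the receiver's future, which exposes a cost for forwarding noise.

*ii) Non-causal cognitive channel:* In the model of [7], $S_2$ knows the first message in advance. Its Gaussian capacity is known for weak interference [8], [9], using dirty paper coding [10], and for very strong interference [11], among other cases. Marić, Goldsmith, Kramer and Shamai [12] compare binning against a codeword with decoding it.

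*iii) Causal cooperation:* Yang and Tuninetti [13] give general achievable regions, and Prabhakaran and Viswanath [14] approximate the sum capacity for symmetric cooperation links. Cardone, Tuninetti, Knopp and Salim [15] determine the Gaussian CRC capacity region within 2 bits for a large set of parameters. The constant-gap result for symmetric channels is completed in [16]. Mirmohseni, Akhbari and Aref [17] obtain exact results for degraded and semi-deterministic classes under strong interference. We know of no published exact capacity region for the full-duplex Gaussian CRC with independent noises in which $S_2$ both hears $S_1$ and reaches $T_1$.

*iv) Interference channel:* Polyanskiy and Wu [18] settle the corner point of the Gaussian interference channel by combining Talagrand's inequality with continuity of entropy under couplings. We use this idea in Appendix B.

### B. Summary of main results

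1. *Outer bound.* Theorem 1 gives a new outer bound with only scalar parameters.
2. *Capacity.* Under strong overhearing, Theorem 2 bounds the capacity region by a decode-forward curve. When $T_2$ hears $S_1$, it also gives a necessary and sufficient condition for a point of this curve to be achievable. Corollary 1 gives the whole capacity region in the two regimes above. Corollary 2 gives an exact boundary segment for some channels whose overhearing link is weaker than the direct link.
3. *Price of causality.* For weak interference at $T_1$ and overhearing gain $c\to\infty$, Theorem 3 gives the exact coefficient of the $1/c^2$ loss in the two regimes, and a strictly larger loss when decoding at $T_2$ is strictly infeasible.
4. *Comparison.* Under strong overhearing, Corollary 3 shows that the Gaussian Han-Kobayashi PDF-binning region of [1] misses the decode-forward curve between its endpoints whenever $T_2$ hears $S_1$.

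## II. CRC Channel Model

### A. Full-duplex Gaussian CRC

We use the standard form of [1]:
$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\qquad Y=cX_1+Z .$$
The noises are independent $\mathcal N(0,1)$ variables, independent over time. The messages $W_1,W_2$ are independent and uniform. Sender $S_1$ transmits $X_1^n(W_1)$, and $S_2$ transmits $X_{2i}(W_2,Y^{i-1})$ at time $i$. The inputs satisfy $\frac1n\sum_i \mathrm E X_{ki}^2\le P_k$, with $P_1,P_2>0$. Receiver $T_k$ decodes $W_k$ from $Y_k^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

We assume $b,c\ne0$. Changing the signs of $Y$ and of $(X_2,Y_2)$ if needed, we take $b,c>0$. The gain $a$ is any real number. Rates are in nats, and we write
$$C(x)=\tfrac12\ln(1+x),\qquad h_0=\tfrac12\ln(2\pi e),\qquad \theta=\min\{1,b^2\},$$
$$L_1(\varrho)=C(P_1+b^2P_2+2b\varrho),\qquad L_2(\varrho)=C(a^2P_1+P_2+2a\varrho).$$

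### B. The decode-forward region

Let $\varepsilon\in[0,P_1]$ be the power that $S_1$ spends on new information. Let $p\in[0,P_2]$ be the power that $S_2$ spends on its own message. Define
$$\Phi(\varepsilon,p)=L_1\Big(\sqrt{(P_1-\varepsilon)(P_2-p)}\Big),\qquad F(\varepsilon,p)=\Phi(\varepsilon,p)-C(\theta p),$$
$$R^*(p)=\max_{0\le\varepsilon\le P_1}\min\{C(c^2\varepsilon),F(\varepsilon,p)\},\qquad \mathcal D=\bigcup_{0\le p\le P_2}[0,R^*(p)]\times[0,C(p)].$$
The function $\Phi$ is jointly concave and nonincreasing in each argument. The region $\mathcal D$ does not depend on $a$.

Suppose that $C(c^2P_1)>F(P_1,p)$. Then there is a unique $\varepsilon_p\in(0,P_1)$ with
$$C(c^2\varepsilon_p)=F(\varepsilon_p,p)=R^*(p),$$
found by solving a quadratic equation in $\sqrt{P_1-\varepsilon_p}$. Put
$$\varrho_p=\sqrt{(P_1-\varepsilon_p)(P_2-p)},\qquad t=b\sqrt{\frac{P_2-p}{P_1-\varepsilon_p}},\qquad w=\frac{t}{c^2(1+\theta p)} .$$

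We say that *overhearing is strong at $p$* if $C(c^2P_1)>F(P_1,p)$ and at least one of the following holds:
$$c>1\quad\text{and}\quad \theta(1+p)\,c^2(c^2-1)\ge t, \tag{A}$$
$$b\le1\quad\text{and}\quad c^2(1+b^2p)\ge 1+w+t^2(1+c^2\varepsilon_p). \tag{B}$$

## III. Coding Schemes

Both schemes that we need are known. The first is PDF-binning [1, Cor. 1] with no private part at $S_1$. The second is block Markov superposition coding with backward decoding, as in [13], [15].

**Proposition 1.** *Fix $\varepsilon\in[0,P_1]$ and $p\in[0,P_2]$, and let $\varrho=\sqrt{(P_1-\varepsilon)(P_2-p)}$. The region $\mathcal C$ contains all nonnegative pairs satisfying*
$$R_1\le\min\{C(c^2\varepsilon),\,L_1(\varrho)-C(b^2p)\},\qquad R_2\le C\Big(\frac{p}{1+a^2\varepsilon}\Big), \tag{1}$$
*and all nonnegative pairs satisfying*
$$R_1\le\min\{C(c^2\varepsilon),F(\varepsilon,p)\},\qquad R_2\le C(p),\qquad R_1+R_2\le L_2(\varrho). \tag{2}$$

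*Proof.* Region (1) is the cited result. For (2), use many blocks and independent standard Gaussian codebooks in each block.

*1) Codebook generation:* Generate $s_0^n(w_1')$, $s_1^n(w_1|w_1')$ and $s_2^n(w_2|w_1')$, where $w_1'$ is the first user's previous message.

*2) Encoding:* The senders transmit $x_1=\sqrt{P_1-\varepsilon}\,s_0+\sqrt\varepsilon\,s_1$ and $x_2=\sqrt{P_2-p}\,s_0+\sqrt p\,s_2$.

*3) Decoding:* Knowing $w_1'$, sender $S_2$ decodes $w_1$ if $R_1<C(c^2\varepsilon)$. The receivers decode backward, so they know $w_1$ in each block.

- $T_2$ decodes $(w_1',w_2)$ if $R_2<C(p)$ and $R_1+R_2<L_2(\varrho)$.
- If $b\ge1$, then $T_1$ does the same if $R_2<C(b^2p)$ and $R_1+R_2<L_1(\varrho)$.
- If $b<1$, then $T_1$ treats $s_2$ as noise and decodes $w_1'$ if $R_1<L_1(\varrho)-C(b^2p)$.

Taking the closure gives (2). ∎

## IV. Outer Bound

**Theorem 1.** *Let $(R_1,C(p))\in\mathcal C$. Then there exist $\varepsilon\in[0,P_1]$, $q\in[p,P_2]$, a real $\varrho$ with $\varrho^2\le(P_1-\varepsilon)(P_2-q)$, and $\eta,\eta',\nu\ge0$ such that the following hold simultaneously.*

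*(a) We have*
$$R_1\le L_1(\varrho)-\tfrac12\ln\big(1-\theta+\theta(1+p)e^{2\eta}\big), \tag{3}$$
*and, if $c>1$,*
$$R_1\le C(c^2\varepsilon)+\frac{\eta}{c^2-1}. \tag{4}$$

*(b) If $b\le1$, then*
$$R_1\le L_1(\varrho)-C(b^2p)-\eta', \tag{5}$$
$$R_1\le C(c^2\varepsilon)+\kappa\eta'+K\,[C(b^2q)-C(b^2p)], \tag{6}$$
*where (6) holds for all $\kappa>0$ and $K>1$ with $\frac{\kappa}{1+\kappa}\cdot\frac{K-1}{K}\ge\frac1{c^2(1+b^2p)}$.*

*(c) With $\delta=C(q)-C(p)$,*
$$R_1+C(p)\le L_2(\varrho)+\ln(1+c\sqrt\nu)+C(\nu), \tag{7}$$
$$\frac{a^2q\,\nu}{2(1+q)}\le\delta+|a|\sqrt{\frac{2\varepsilon\delta}{1+q}}. \tag{8}$$

*Remark 1.* The three parts have the following meanings.

- Part (a): $R_1$ can exceed $C(c^2\varepsilon)$ only if $S_2$ forwards its own receiver noise. The amount forwarded, $\eta$, is charged in (3).
- Part (b): The same trade-off holds with the signal of $W_2$ counted as noise at $T_1$. This part can apply when $c<1$.
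- Part (c): The gap $\delta$ is the second user's loss relative to the interference-free rate. If $\delta=0$ and $aq\neq0$, then $\nu=0$. The sum rate must then be small enough for $T_2$ to decode both messages. Non-causal dirty paper coding obeys no such constraint.

*Proof.* See Appendices A and B. ∎

Parts (a) and (b) rest on the following comparison of two nearly Gaussian channels.

**Lemma 1.** *Let $W$ take finitely many values, let $x(W)$ be real, and let $\sigma>0$. Let $Y$ and $\tilde Y$ be real variables with conditional laws $P_W$ and $\tilde P_W$ given $W$. If $\kappa>0$, $K>1$ and $\frac{\kappa}{1+\kappa}\cdot\frac{K-1}{K}\ge\frac1{c^2\sigma^2}$, then*
$$I(W;\tilde Y)\le I(W;Y)+\kappa\,\mathrm E\,D\big(P_W\,\|\,\mathcal N(cx(W),1)\big)+K\,\mathrm E\,D\big(\tilde P_W\,\|\,\mathcal N(x(W),\sigma^2)\big).$$
*If the last divergence is zero and $c\sigma>1$, then one may take $\kappa=1/(c^2\sigma^2-1)$ and omit the last term.*

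*Proof.* Let $\phi$ be the standard Gaussian density and $N\sim\phi$. For $f\ge0$, put
$$\|f\|_r=(\mathrm E f(N)^r)^{1/r},\qquad T_\rho f(z)=\mathrm E f\big(\rho z+\sqrt{1-\rho^2}\,N\big).$$
Borell's reverse hypercontractive inequality [19] (see also [20]) states that
$$\|T_\rho f\|_s\ge\|f\|_r\qquad\text{if } s<r<1,\quad 0\le\rho\le\sqrt{\tfrac{1-r}{1-s}} .$$
Our hypothesis allows the choice $\rho=1/(c\sigma)$, $r=1/(1+\kappa)$ and $s=-1/(K-1)$.

We may assume that both divergences are finite. Let $g$ be the density of $Y$. Let $\tilde g$ be the density of $\rho Y+\sqrt{1-\rho^2}N$, with $N$ independent of $Y$.

Fix a value $j$ of $W$. Put $m=cx(j)$ and $f(z)=g(m+z)/\phi(z)$. Since $T_\rho$ is self-adjoint with respect to $\phi$, we have $T_\rho f(z)=\tilde g(\rho m+z)/\phi(z)$.

Let $\bar P_j$ be the conditional law of $\tilde Y/\sigma$, and put
$$d=D(P_j\|\mathcal N(m,1)),\qquad \bar d=D(\bar P_j\|\mathcal N(\rho m,1)).$$
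Apply the variational inequality $\mathrm E_P\,\psi\le D(P\|\phi)+\ln \mathrm E\, e^{\psi(N)}$ twice. First take $\psi=r\ln f$ and the conditional law of $Y-m$. Then take $\psi=s\ln T_\rho f$ and the conditional law of $\tilde Y/\sigma-\rho m$. Dividing by $r>0$ and by $s<0$ gives
$$\ln\|f\|_r\ge-D(P_j\|g)-\kappa d,\qquad \ln\|T_\rho f\|_s\le-D(\bar P_j\|\tilde g)+K\bar d .$$
Hence $D(\bar P_j\|\tilde g)\le D(P_j\|g)+\kappa d+K\bar d$.

Now average over $j$. We have $I(W;Y)=\mathrm E D(P_W\|g)$. Since $\tilde g$ does not depend on $j$, we also have $I(W;\tilde Y)\le\mathrm E D(\bar P_W\|\tilde g)$. This proves the inequality. For the last claim, let $K\to\infty$ and $\kappa\downarrow1/(c^2\sigma^2-1)$. ∎

## V. Capacity Results

### A. Exact boundary points

**Theorem 2.** *Suppose that overhearing is strong at $p\in[0,P_2]$. Then every $(R_1,C(p))\in\mathcal C$ satisfies $R_1\le R^*(p)$. Moreover:*

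1. *If $p=0$, or if $a=0$ and $b\le1$, then $(R^*(p),C(p))\in\mathcal C$.*
2. *If $p>0$ and $a\ne0$, then $(R^*(p),C(p))\in\mathcal C$ if and only if*
$$R^*(p)+C(p)\le L_2(\varrho_p). \tag{9}$$

*Remark 2.* The endpoint $p=0$ concerns only the embedded relay channel, and there the argument is close to [4]–[6]. Our subject is the rest of the boundary, where $S_2$ also sends its own message.

*Proof.* Take the parameters given by Theorem 1. We show that $R_1\le R^*(p)$, and that equality forces
$$q=p,\qquad\varrho=\varrho_p. \tag{10}$$
If $p=P_2$, then $q=p$ and $\varrho=0=\varrho_p$, and (3) gives $R_1\le R^*(p)$. So assume $p<P_2$, which makes $t$ and $w$ positive.

*1) A tangent-plane bound:* Let $M=e^{2\Phi(\varepsilon_p,p)}=(1+c^2\varepsilon_p)(1+\theta p)$. The partial derivatives of $\Phi$ at $(\varepsilon_p,p)$ are $-t/(2M)$ and $-b^2/(2tM)$. The derivative of $wC(c^2\varepsilon)$ at $\varepsilon_p$ is $t/(2M)$. Since $L_1(\varrho)\le\Phi(\varepsilon,q)$, concavity gives
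$$wC(c^2\varepsilon)+L_1(\varrho)-C(\theta p)\le(1+w)R^*(p)-\frac{b^2(q-p)}{2tM}. \tag{11}$$
Because $C$ is strictly concave and $L_1$ is strictly increasing, equality in (11) requires $\varepsilon=\varepsilon_p$ and $\varrho=\sqrt{(P_1-\varepsilon)(P_2-q)}$.

*2) Converse under (A):* By convexity in $\eta$,
$$\tfrac12\ln\big(1-\theta+\theta(1+p)e^{2\eta}\big)\ge C(\theta p)+\frac{\theta(1+p)}{1+\theta p}\,\eta .$$
Add $w$ times (4) to (3). The resulting coefficient of $\eta$ is
$$\frac{w}{c^2-1}-\frac{\theta(1+p)}{1+\theta p},$$
which is nonpositive by (A). Then (11) gives
$$(1+w)\,\big(R^*(p)-R_1\big)\ge\frac{b^2(q-p)}{2tM}. \tag{12}$$
Thus $R_1\le R^*(p)$. Equality forces $q=p$ and equality in (11), hence (10).

*3) Converse under (B):* Here $\theta=b^2$. Choose
$$\kappa=\frac1w,\qquad K=\frac{c^2(1+b^2p)}{t^2(1+c^2\varepsilon_p)}.$$
Condition (B) says exactly that $\frac1{1+w}(1-\frac1K)\ge\frac1{c^2(1+b^2p)}$, so this pair is allowed in (6). Add $w$ times (6) to (5). The terms in $\eta'$ cancel. Also,
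$$wK[C(b^2q)-C(b^2p)]\le\frac{wKb^2(q-p)}{2(1+b^2p)}=\frac{b^2(q-p)}{2tM},$$
with strict inequality if $q>p$. By (11), we again have $R_1\le R^*(p)$, and equality forces (10).

*4) Necessity of (9):* Suppose that $R_1=R^*(p)$, $p>0$ and $a\ne0$. By (10), $\delta=0$. Then (8) gives $\nu=0$, and (7) becomes (9).

*5) Achievability:* Take $\varepsilon=\varepsilon_p$ in Proposition 1. Region (1) proves part 1. Region (2) proves the sufficiency of (9). ∎

### B. The capacity region

**Corollary 1.** *Suppose that $c>1$ and*
$$(c^2-1)P_1\ge b^2P_2\left(1+\frac{2}{\theta c^2(c^2-1)}+\frac{1}{\theta^2c^2(c^2-1)^2}\right). \tag{13}$$
*Then $\mathcal C\subseteq\mathcal D$, and the following hold.*

1. *If $a=0$ and $b\le1$, then $\mathcal C=\mathcal D$, and PDF-binning achieves the capacity region.*
2. *If $a\neq0$, then $\mathcal C=\mathcal D$ if and only if (9) holds for all $p\in(0,P_2]$.*

*For $a>0$ and $b\le1$, the condition in part 2 is equivalent to*
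$$a^2\ge\frac{1+P_2}{1+b^2P_2}. \tag{14}$$
*For $a\ge b\ge1$, it is equivalent to $(a^2-1)P_1\ge(b^2-1)P_2$.*

*Remark 3.* Condition (13) asks that the power $c^2P_1$ heard by $S_2$ exceed $P_1+b^2P_2$ by a margin that vanishes as $c$ grows. For any $b$, the condition in part 2 holds once $|a|$ is large enough. The capacity region is therefore determined on a set of parameters with nonempty interior.

*Proof.* Let $\alpha_0=b\sqrt{P_2}/(\theta c^2(c^2-1))$. Condition (13) can be written as
$$c^2(P_1-\alpha_0^2)\ge P_1+b^2P_2+2b\alpha_0\sqrt{P_2}.$$
Hence $C(c^2\varepsilon)\ge F(\varepsilon,p)$ at $\varepsilon=P_1-\alpha_0^2\in(0,P_1)$, for every $p$. So $\varepsilon_p$ exists and is at most $P_1-\alpha_0^2$. This gives $t\le\theta c^2(c^2-1)$, and (A) holds for every $p$. Theorem 2 now gives the inclusion and parts 1 and 2.

For $b\le1$, put $k=(1+p)/(1+b^2p)$. Then (9) reads
$$(a^2-k)P_1+(1-kb^2)(P_2-p)+2(a-kb)\varrho_p\ge0. \tag{15}$$
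At $p=P_2$ this is (14). Conversely, $k$ is nondecreasing in $p$ and $kb^2\le1$. So (14) and $a>0$ imply $a\ge\sqrt k\ge kb$, and every term of (15) is nonnegative.

For $b\ge1$, condition (9) reads
$$(a^2-1)P_1-(b^2-1)P_2+2(a-b)\varrho_p\ge0.$$
If $a\ge b$, the left side is smallest at $p=P_2$, where $\varrho_p=0$. ∎

**Corollary 2.** *Let $b\le1$ and $c^2(1+b^2P_2)>1$. Suppose that $a=0$, or that $a>0$ and (14) holds. Then there is $p_1<P_2$ such that, for every $p\in[p_1,P_2]$, the largest $R_1$ with $(R_1,C(p))\in\mathcal C$ is $R^*(p)$.*

*Remark 4.* This includes channels with $c<1$, where decode-forward is worse than direct transmission in the embedded relay channel. The signal of $W_2$ lowers the quality of $T_1$ enough to make full decoding at $S_2$ optimal.

*Proof.* At $p=P_2$ we have $F(P_1,p)=C(P_1/(1+b^2P_2))<C(c^2P_1)$ and $t=w=0$. So (B) holds strictly. By continuity, overhearing is strong at all nearby $p$. Apply Theorem 2, using (15) when $a>0$. ∎

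### C. The price of causality

Fix $a$, $b\le1$, $P_1$, $P_2$ and $p\in(0,P_2)$. Put
$$u=\sqrt{P_2-p},\qquad \gamma_1=\frac{(\sqrt{P_1}+bu)^2}{1+b^2p},\qquad\gamma_2=\frac{(a\sqrt{P_1}+u)^2}{1+p}.$$
With non-causal cognition, the largest $R_1$ at $R_2=C(p)$ is $C(\gamma_1)$ for every $a$ [8], [9]. Define the causal loss and a constant $\Lambda$ by
$$\Delta(c)=C(\gamma_1)-\max\{R_1:(R_1,C(p))\in\mathcal C\},\qquad \Lambda=\frac{bu\,\gamma_1}{2\sqrt{P_1}\,(1+\gamma_1)(1+b^2p)}.$$

**Theorem 3.** *In this setting, as $c\to\infty$:*

1. *If $a=0$ or $\gamma_2>\gamma_1$, then $c^2\Delta(c)\to\Lambda$.*
2. *If $a\ne0$ and $\gamma_2<\gamma_1$, then $\Lambda<\liminf c^2\Delta(c)\le\limsup c^2\Delta(c)<\infty$.*

*Remark 5.* The term $\Lambda/c^2$ is the coherent gain lost by spending power on new information. The extra loss in part 2 is the interference that this new information causes at $T_2$. We do not determine its coefficient.

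*Proof.* Condition (13) holds for large $c$. Since $c^2\varepsilon_p\le\gamma_1$, we have $\varepsilon_p\to0$. Therefore $R^*(p)\to C(\gamma_1)$ and $c^2\varepsilon_p\to\gamma_1$. Expanding $F(\varepsilon_p,p)$ around $\varepsilon=0$ gives
$$R^*(p)=C(\gamma_1)-\Lambda/c^2+o(c^{-2}).$$
Also, $L_2(\varrho_p)\to L_2(u\sqrt{P_1})=C(\gamma_2)+C(p)$. Part 1 now follows from Theorem 2.

For the upper bound in part 2, use (1) with $\varepsilon=\gamma_1/c^2$ and with $p$ replaced by $p(1+a^2\varepsilon)$. This gives $R_2=C(p)$ and $R_1=C(\gamma_1)-O(c^{-2})$.

For the lower bound, suppose that along some sequence $c\to\infty$ there are points $(R_1,C(p))\in\mathcal C$ with $R_1=R^*(p)-o(c^{-2})$. Take their parameters from Theorem 1. The quantities $t$, $w$ and $M$ stay bounded, so (12) gives $q-p=o(c^{-2})$ and $\delta=o(c^{-2})$. By (3),
$$u\sqrt{P_1}-O(c^{-2})\le\varrho\le u\sqrt{P_1-\varepsilon}.$$
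Hence $\varepsilon=O(c^{-2})$ and $\varrho\to u\sqrt{P_1}$. Then (8) gives $\nu=o(c^{-2})$. In the limit, (7) gives $C(\gamma_1)\le C(\gamma_2)$, a contradiction. ∎

### D. Comparison with Han-Kobayashi PDF-binning

Wu and Vu conjecture that the forwarded message needs no separate part to be decoded at $T_2$, on the grounds that one binning step can also serve that purpose [1, Sec. III-C]. With their Gaussian signaling, binning cannot replace this decoding.

**Corollary 3.** *Suppose that $c>1$, (13) holds and $a\ne0$. Then no point $(R^*(p),C(p))$ with $0<p<P_2$ lies in the Gaussian Han-Kobayashi PDF-binning region of [1, Cor. 2]. In particular, that region is strictly smaller than $\mathcal C$ if (9) holds for some such $p$.*

*Remark 6.* This does not show that a decoded part and a binned part are ever needed at the same time.

*Proof.* See Appendix C. ∎

### E. Numerical examples

Let $P_1=P_2=10$ and $(a,b,c)=(2,0.5,2)$. Both (13) and (14) hold, so $\mathcal C=\mathcal D$. The table gives three boundary points in bits.

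| $p$ | $R_2$ | Largest causal $R_1$ | Largest non-causal $R_1$ |
|---|---|---|---|
| 0 | 0 | 2.184 | 2.277 |
| 5 | 1.292 | 1.570 | 1.596 |
| 10 | 1.730 | 0.974 | 0.974 |

Next, keep the powers and take $b=1$, $c^2=1/2$ and $p=8$. Then $\varepsilon_p\approx4.18$, and the two sides of (B) are $4.5$ and about $2.19$. For $a=0$ and for every $a\ge1$, the pair $(R^*(8),C(8))\approx(0.814,1.585)$ bits lies on the capacity boundary.

## VI. Conclusion

We have determined the capacity region of the full-duplex Gaussian CRC in two strong-overhearing regimes. PDF-binning is optimal when $T_2$ does not hear $S_1$ and the interference at $T_1$ is weak. When $T_2$ does hear $S_1$, the decode-forward bound is met exactly when $T_2$ can decode both messages. In the remaining strong-overhearing cases with $a\ne0$, the capacity region is strictly smaller than this bound, and its exact form is open. We have not determined the region for $a=0$ with $b>1$, or for weak overhearing.

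## Appendix A: Proof of Theorem 1, Parts (a) and (b)

### A. Preliminaries

It suffices to prove the theorem for an arbitrary code of length $n$ and arbitrary $R_1,p\ge0$ with
$$nR_1\le I(W_1;Y_1^n),\qquad nC(p)\le I(W_2;Y_2^n).$$
Indeed, by Fano's inequality every point of $\mathcal C$ is a limit of such pairs. All parameters below are bounded: $\eta$ and $\eta'$ by (3) and (5), and $\nu$ by $P_1$. We can therefore pass to a convergent subsequence. If the constraint on $(\kappa,K)$ holds with equality in the limit, first increase $\kappa$ slightly and then use continuity.

For sequences $A^n,B^n$ and $Q_i=(B^{i-1},A_{i+1}^n)$, telescoping gives the following forms of the Csiszár sum identity [21]:
$$I(W;A^n)-I(W;B^n)=\sum_i\big[I(W;A_i|Q_i)-I(W;B_i|Q_i)\big], \tag{16}$$
$$h(A^n)-h(B^n)=\sum_i\big[h(A_i|Q_i)-h(B_i|Q_i)\big]. \tag{17}$$
Both also hold with extra conditioning. The differential entropies below are finite because of the power constraints and the Gaussian noises.

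We also use the conditional entropy power inequality (EPI) [21]. If $N^n$ is standard Gaussian and independent of $(U^n,J)$, and $0<\theta\le1$, then
$$e^{\frac2n h(\sqrt\theta U^n+\sqrt{1-\theta}N^n|J)}\ge\theta e^{\frac2n h(U^n|J)}+(1-\theta)e^{2h_0}.$$

For $k=1,2$, define $\hat X_{ki}=\mathrm E[X_{ki}|Y^{i-1}]$ and $V_{ki}=X_{ki}-\hat X_{ki}$. Put
$$\varepsilon=\frac1n\sum_i\mathrm EV_{1i}^2,\qquad q=\frac1n\sum_i\mathrm EV_{2i}^2,\qquad\varrho=\frac1n\sum_i\mathrm E[X_{1i}X_{2i}].$$
Since $W_2$ is independent of $(W_1,Y^n)$, we have $\mathrm E[V_{2i}|W_1,Y^n]=0$. Hence
$$\mathrm E[V_{1i}V_{2i}]=0,\qquad \mathrm E[X_{1i}X_{2i}]=\mathrm E[\hat X_{1i}\hat X_{2i}].$$
The Cauchy-Schwarz inequality gives $\varrho^2\le(P_1-\varepsilon)(P_2-q)$.

The Gaussian maximum-entropy bound gives
$$h(Y_k^n)\le n[h_0+L_k(\varrho)],\qquad I(W_1;Y^n)=\sum_i[h(Y_i|Y^{i-1})-h_0]\le nC(c^2\varepsilon). \tag{18}$$
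Similarly,
$$nC(p)\le I(W_2;Y_2^n|W_1,Y^n)=h(V_2^n+Z_2^n|W_1,Y^n)-nh_0\le nC(q). \tag{19}$$
In particular, $q\ge p$.

### B. Part (a)

Let $U=bX_2+Z_1$ if $b\ge1$, and $U=X_2+Z_2$ if $b<1$. Given $W_1$, both $Y_1^n$ and $Y_2^n$ are stochastically degraded versions of $U^n$. Define $n\eta=I(Y^n;U^n|W_1,W_2)$. Then
$$h(U^n|W_1)-nh_0=I(W_2;U^n|W_1)+n\eta\ge n[C(p)+\eta].$$
Given $W_1$, the vector $Y_1^n-X_1^n$ has the law of $\sqrt\theta U^n+\sqrt{1-\theta}N^n$. The EPI therefore gives
$$h(Y_1^n|W_1)\ge nh_0+\tfrac n2\ln\big(1-\theta+\theta(1+p)e^{2\eta}\big).$$
With (18), this proves (3).

Now let $c>1$ and $Q_i=(W_2,Y^{i-1},Y_{1,i+1}^n)$. Since $W_2$ is independent of $(W_1,Y^n)$, identity (16) conditioned on $W_2$ gives
$$nR_1-I(W_1;Y^n)\le\sum_i\big[I(W_1;Y_{1i}|Q_i)-I(W_1;Y_i|Q_i)\big].$$
The variable $Q_i$ determines $X_{2i}$, and $Z_{1i}$ is independent of $(W_1,Q_i)$. So the law of $Y_{1i}-bX_{2i}$ given $(W_1,Q_i)$ is exactly $\mathcal N(X_{1i},1)$.

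Apply the last claim of Lemma 1 with $\sigma=1$, conditionally on $Q_i$. The $i$th summand is at most $1/(c^2-1)$ times
$$\mathrm E\,D\big(P_{Y_i|W_1,Q_i}\,\|\,\mathcal N(cX_{1i},1)\big)=I(Y_i;Y_{1,i+1}^n|W_1,W_2,Y^{i-1}).$$
By the chain rule, these terms sum to at most $I(Y^n;Y_1^n|W_1,W_2)\le n\eta$. With (18), this proves (4).

### C. Part (b)

Let $b\le1$. Put $\Xi_i=bV_{2i}+Z_{1i}$, so that $Y_{1i}=X_{1i}+b\hat X_{2i}+\Xi_i$. By (19) and the EPI,
$$h(\Xi^n|W_1,Y^n)\ge n[h_0+C(b^2p)]. \tag{20}$$
Define $n\eta'=I(Y^n;Y_1^n|W_1)$. Then $h(Y_1^n|W_1)=h(\Xi^n|W_1,Y^n)+n\eta'$. With (18) and (20), this proves (5).

Now let $Q_i=(Y^{i-1},Y_{1,i+1}^n)$, without $W_2$. Expand $I(W_1;Y_1^n)-I(W_1;Y^n)$ by (16). To each summand apply Lemma 1, conditionally on $Q_i$, with $\tilde Y=Y_{1i}-b\hat X_{2i}$ and $\sigma^2=1+b^2q$. Its hypothesis holds because $q\ge p$.

As in part (a), the divergences multiplied by $\kappa$ sum to at most $I(Y^n;Y_1^n|W_1)=n\eta'$. Since $\frac1n\sum_i\mathrm E\,\Xi_i^2=\sigma^2$, the divergences multiplied by $K$ sum to
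$$n[h_0+C(b^2q)]-\sum_ih(\Xi_i|W_1,Q_i).$$
The pair $(W_1,Q_i)$ is a function of $(W_1,Y^n,\Xi_{i+1}^n)$. The last sum is therefore at least $h(\Xi^n|W_1,Y^n)$. By (20), the whole expression is at most $n[C(b^2q)-C(b^2p)]$. With (18), this proves (6). ∎

## Appendix B: Proof of Theorem 1, Part (c)

We keep the notation of Appendix A. Let $Z'^n$ be a new independent standard Gaussian vector. Define
$$Y_i'=aX_{1i}+Z_i',\qquad Y_i''=X_{1i}+Z_{1i},\qquad G_i=(Y_i,Y_i',Y_i''),\qquad Q_i=(G^{i-1},Y_{2,i+1}^n).$$
We use three facts:

- $W_2$ is independent of $(W_1,G^n)$.
- $(W_2,Q_i)$ determines $X_{2i}$, and $Q_i$ determines $\hat X_{1i}$ and $\hat X_{2i}$.
- $(Z_{1i},Z_{2i},Z_i')$ is independent of $(W_1,W_2,Q_i)$. The noise $Z_i$ need not be.

Let $\nu_i$ be the minimum mean-square error (MMSE) of estimating $X_{1i}$ from $(W_2,Q_i,Y_i')$, and let $\nu=\frac1n\sum_i\nu_i$.

### A. Proof of (7)

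Since $Y_1^n$ is a function of $(G^n,W_2)$,
$$nR_1\le I(W_1;G^n|W_2)=h(G^n|W_2)-3nh_0.$$
The facts above give $h(Y_{2i}|W_2,Q_i)=h(Y_i'|W_2,Q_i)$. So (17) yields
$$h(G^n|W_2)-h(Y_2^n|W_2)=\sum_ih(Y_i,Y_i''|W_2,Q_i,Y_i').$$
Given $(W_2,Q_i,Y_i')$, the MMSE of $Y_i''$ is $1+\nu_i$. The MMSE of $Y_i$ is at most $(1+c\sqrt{\nu_i})^2$, by the triangle inequality in $L^2$. By maximum entropy and concavity, the last sum is at most
$$n[2h_0+\ln(1+c\sqrt\nu)+C(\nu)].$$
Finally, (18) gives $h(Y_2^n|W_2)\le n[h_0+L_2(\varrho)-C(p)]$. Combining these bounds proves (7).

### B. Proof of (8)

Let $N_i$ be new independent standard Gaussian variables, and put
$$A_i=aV_{1i}+V_{2i}+Z_{2i},\qquad B_i=aV_{1i}+\sqrt{1+q}\,N_i .$$
Given $Q_i$, the variable $A_i$ is a known shift of $Y_{2i}$, and $B_i$ is a stochastically degraded version of $Y_i'$. Since $I(W_2;G^n)=0$, identity (16) gives
$$nC(p)\le\sum_i\big[I(W_2;A_i|Q_i)-I(W_2;B_i|Q_i)\big]=\Sigma_1+\Sigma_2, \tag{21}$$
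where
$$\Sigma_1=\sum_i\big[h(B_i|W_2,Q_i)-h(A_i|W_2,Q_i)\big],\qquad \Sigma_2=\sum_i\big[h(A_i|Q_i)-h(B_i|Q_i)\big].$$

*1) The sum $\Sigma_1$:* Let $J_i(s)=I(V_{1i};\sqrt s\,V_{1i}+N_i\,|\,W_2,Q_i)$. The $i$th summand equals
$$C(q)+J_i\Big(\frac{a^2}{1+q}\Big)-J_i(a^2).$$
By the I-MMSE identity [22], $2J_i'(s)$ is the MMSE of $V_{1i}$ given $(W_2,Q_i,\sqrt sV_{1i}+N_i)$. This MMSE is nonincreasing in $s$ and equals $\nu_i$ at $s=a^2$. Hence
$$\frac{\Sigma_1}n\le C(q)-\frac{a^2q\,\nu}{2(1+q)}. \tag{22}$$

*2) A coupling:* Put
$$d_i=\mathrm E\,D\big(P_{V_{2i}+Z_{2i}|Q_i,V_{1i}}\,\|\,\mathcal N(0,1+q)\big).$$
The pair $(Q_i,V_{1i})$ is a function of $W_1$, $G^n$ and $(V_{2j}+Z_{2j})_{j>i}$. The average second moment of $V_{2i}+Z_{2i}$ is $1+q$. Therefore
$$\sum_id_i\le n[h_0+C(q)]-h(V_2^n+Z_2^n|W_1,G^n)\le n\delta .$$
The last step is (19), since conditioning on the independent noises $Z_1^n,Z'^n$ changes nothing.

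Talagrand's inequality [23] states that any law $P$ can be coupled with $\mathcal N(0,v)$ at mean-square distance at most $2v\,D(P\|\mathcal N(0,v))$. On the real line, the quantile coupling attains the minimum distance. Use it to couple $V_{2i}+Z_{2i}$ with $\sqrt{1+q}\,N_i$, conditionally on $(Q_i,V_{1i})$. This preserves the laws of $(Q_i,A_i)$ and $(Q_i,V_{1i},B_i)$, and gives
$$\sum_i\mathrm E(A_i-B_i)^2\le2n(1+q)\delta. \tag{23}$$

*3) The sum $\Sigma_2$:* Let $g_i(y|Q_i)$ be the conditional density of $B_i$, and put
$$\psi_i(y)=\ln g_i(y|Q_i)+\frac{y^2}{2(1+q)}.$$
Because $g_i$ is a Gaussian mixture, $\psi_i$ is convex, and
$$\psi_i'(y)=\frac{a\,\mathrm E[V_{1i}|B_i=y,Q_i]}{1+q}.$$
Hence $\sum_i\mathrm E\,\psi_i'(B_i)^2\le na^2\varepsilon/(1+q)^2$.

Nonnegativity of divergence gives $h(A_i|Q_i)\le-\mathrm E\ln g_i(A_i|Q_i)$, and the right side is finite by Jensen's inequality. Also, $\mathrm E[V_{1i}V_{2i}]=0$ gives $\sum_i\mathrm EA_i^2=\sum_i\mathrm EB_i^2$. The quadratic terms therefore cancel, and convexity gives
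$$\Sigma_2\le\sum_i\mathrm E[\psi_i(B_i)-\psi_i(A_i)]\le\sum_i\mathrm E[\psi_i'(B_i)(B_i-A_i)].$$
By the Cauchy-Schwarz inequality and (23),
$$\Sigma_2\le n|a|\sqrt{\frac{2\varepsilon\delta}{1+q}}.$$
Substituting this bound and (22) into (21) proves (8). ∎

## Appendix C: Proof of Corollary 3

We mark the parameters of [1, Cor. 2] with tildes and keep its notation $I_1,\dots,I_{14}$. Put
$$\varepsilon=P_1-\tilde\alpha^2,\qquad z=\tilde\gamma^2+\tilde\delta^2,\qquad s=\tilde\mu^2(1-\tilde\rho^2),\qquad\varrho=\tilde\alpha\tilde\mu\tilde\rho .$$
The power constraint gives $\tilde\beta^2+z\le\varepsilon$. Before the convex hull is taken, every pair $(R_1,C(p))$ in that region satisfies
$$R_1\le I_2+I_5\le C(c^2(\tilde\beta^2+z))-C(c^2z)+C(z), \tag{24}$$
$$R_1\le I_6\le I_{10}\le L_1(\varrho)-C(\theta s), \tag{25}$$
$$R_1+C(p)\le I_{10}+I_{11}-I_1\le L_1(\varrho)-C(\theta s)+C(s), \tag{26}$$
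$$C(p)\le I_{12}-I_1\le C\Big(\frac{P_2-\tilde\mu^2\tilde\rho^2}{1+a^2\tilde\beta^2}\Big). \tag{27}$$
Use (25) if $s\ge p$, and (26) if $s<p$. Since $C(x)-C(\theta x)$ is nondecreasing, both cases give $R_1\le L_1(\varrho)-C(\theta p)$. With (27),
$$R_1\le\Phi\big(\varepsilon,\,p(1+a^2\tilde\beta^2)\big)-C(\theta p)\le F(\varepsilon,p). \tag{28}$$
Since $c>1$, (24) gives $R_1\le C(c^2\varepsilon)$, with equality only if $\tilde\beta^2=\varepsilon$.

Suppose that $R_1=R^*(p)$ with $0<p<P_2$. Then $\varepsilon=\varepsilon_p<P_1$ and $\tilde\beta^2=\varepsilon_p>0$. The second inequality in (28) is then strict, a contradiction.

It remains to treat the convex hull. Suppose that $(R^*(p),C(p))$ is a convex combination, with positive weights, of such pairs with parameters $(\varepsilon_j,p_j)$. Let $\bar\varepsilon$ and $\bar p$ be the corresponding averages.

Concavity of $C$ gives $\bar\varepsilon\ge\varepsilon_p$. The term $C(\theta p_j)$ is a convex function of $C(p_j)$, and $\Phi$ is concave. Hence
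$$R^*(p)\le\Phi(\bar\varepsilon,\bar p)-C(\theta p)\le\Phi(\varepsilon_p,\bar p)-C(\theta p),$$
which forces $\bar p\le p$. The average of $C(p_j)$ is $C(p)$, so strict concavity gives $p_j=p$ for every $j$. Every pair in the combination must then equal $(R^*(p),C(p))$, which we have excluded. The last claim of the corollary follows from Theorem 2. ∎
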